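\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{braket}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\psucc}{p_{\mathrm{succ}}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\poly}{\mathrm{poly}}

\title{A short proof of the limitations of measure-first protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a learner measure its quantum data before it knows the task, and lose nothing?
Gyurik, Molteni and Dunjko showed that it cannot: they gave a supervised learning problem on phase states that is easy for ``fully-quantum'' protocols and impossible for efficient ``measure-first'' protocols.
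Their proof is a reduction to the Hidden Matching problem, whose communication lower bound comes from information theory or from hypercontractivity.
We give a direct proof, under a page long, that uses only Parseval's identity and the Cauchy--Schwarz inequality.
It rests on the fact that $\ell$ copies of a phase state form a polynomial of degree $\ell$ in the signs.
The proof also gives more.
It lowers the accuracy threshold from $7/8$ to the optimal value $1/2$, and it applies to measurements with any running time and any output length.
We recover the separation for pseudorandom states, and we obtain a separation for efficiently preparable states that needs no cryptographic assumption.
\end{abstract}

\section{Introduction}

Randomized measurement schemes such as classical shadows~\cite{hkp} turn a few copies of a quantum state into a classical record from which many properties can be predicted later.
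It is natural to ask whether such a record can replace the state in every machine learning task.
Gyurik, Molteni and Dunjko~\cite{gmd} made this question precise by comparing two kinds of learner.
A \emph{measure-first} protocol applies one fixed measurement to each input and afterwards sees only the outcomes.
A \emph{fully-quantum} protocol may choose its measurement in the light of the training data.
They proved an exponential separation between the two, which has since been the basis of a study of learning advantages on noisy hardware~\cite{danaci}.

Their proof turns a measure-first protocol into a one-way communication protocol, derandomizes it, and then invokes the lower bound for Hidden Matching~\cite{bjk}.
The difficulty lies in that last result, which has to handle every short message that can be computed from the full description of the state.
The learning problem asks for less, because the record is obtained by measuring \emph{a few copies} of the state.
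In this paper we show that using this fact makes both the reduction and the communication bound unnecessary.

\subsection{High-level overview of the setting and of the proof}

An input consists of $\ell=\poly(n)$ copies of an $n$-qubit state whose $N=2^n$ amplitudes are $s_y/\sqrt N$, for random signs $s_y$.
The target concept is a shift $x\in\{0,1\}^n$.
To predict a label, the learner must name a point $y$ together with the product $s_ys_{y\oplus x}$.

\begin{theorem}[Informal]
A fully-quantum protocol solves this problem exactly, from one example and in polynomial time.
For every measure-first protocol there is a concept on which its predictions are correct with probability at most $\frac12+2\ell/\sqrt N$, however much training data it receives.
\end{theorem}

The reason is as follows.
Given any measurement outcome, the posterior density of the signs is the squared norm of a polynomial of degree $\ell$.
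A monomial of such a polynomial involves at most $\ell$ signs, and this forces the squared biases of all the products $s_ys_z$ to add up to at most $8\ell^2$.
The $N-1$ nonzero shifts have to share this total, so one of them receives almost nothing.
The whole lower bound is proved in Section~\ref{sec:general}.

\subsection{Related work}

The learning problem and the separation are from~\cite{gmd}, whose statements we cite by their numbers in the 2023 arXiv version.
The underlying relation and the measurement that solves it are due to Bar-Yossef, Jayram and Kerenidis~\cite{bjk}, in the form used by Aaronson, Buhrman and Kretschmer~\cite{abk}.
The lower bound in~\cite{bjk} is information-theoretic.

The closest argument to ours, and the simplest earlier route to the separation that we know, is the Hidden Matching bound of Buhrman, Regev, Scarpa and de Wolf~\cite{brsw}.
They bound the sum of the squared pair biases given a short message, and then average over matchings.
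We borrow this plan, and the averaging in Lemma~\ref{lem:shift} is theirs.
However, they take the bound on the biases from the Kahn--Kalai--Linial inequality, and hence from hypercontractivity.
We bound the biases by the number of copies instead, and this takes only a few lines (Lemma~\ref{lem:pairs}).
Up to its constant, that lemma also follows from hypercontractivity~\cite{odonnell}; what we contribute is its direct proof and its use here.

Treating amplitudes as low-degree polynomials is the polynomial method of Beals et al.~\cite{beals}, and bounding total influence by degree is standard~\cite{odonnell}.
Similar uses of Cauchy--Schwarz on vector-valued Fourier coefficients bound the Fourier growth of non-adaptive query algorithms; see Buzet and Chailloux~\cite[Section~5.2]{bc}, who trace their bound to~\cite{gstw}.

Two further works concern neighbouring questions.
Grier, Pashayan and Schaeffer~\cite{gps} prove lower bounds on the number of copies for classical shadows, again by reduction from a hidden matching problem.
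Baumann~\cite{baumann} studies quantum messages that must answer many matchings.
His basic lemma also uses Parseval and Cauchy--Schwarz, but it loses a factor exponential in the message length, so it gives only a logarithmic bound for a single matching.

\section{Main result}

Section~\ref{sec:models} recalls the problem and the two models.
Section~\ref{sec:fq} gives the fully-quantum protocol, and Section~\ref{sec:general} proves the lower bound.
Section~\ref{sec:efficient} carries the separation over to efficiently preparable states.

\subsection{The learning problem and the two models}
\label{sec:models}

The definitions below are those of~\cite{gmd}, with the input distribution made explicit.
Let $n\ge1$, $N=2^n$ and $\ell=\poly(n)$.
For $f:\{0,1\}^n\to\{0,1\}$ we write
\[
s_y=(-1)^{f(y)},\qquad \ket{\psi_f}=\frac1{\sqrt N}\sum_{y\in\{0,1\}^n}s_y\ket y .
\]
Inputs are drawn from a distribution $\mathcal D$ over functions $f$.
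Unless stated otherwise, $\mathcal D$ is the uniform distribution $\mathcal U$, under which the $s_y$ are independent uniform signs.

\begin{definition}[Concept class]
\label{def:concepts}
For $x\in\{0,1\}^n$ let
\[
R_f(x)=\{(y,b)\in\{0,1\}^n\times\{0,1\} : f(y)\oplus f(y\oplus x)=b\},
\]
and let $\pi_x(f)$ be the distribution of $(x,y,b)$ for $(y,b)$ uniform in $R_f(x)$.
The concept class is $\mathcal C=\{\pi_x : x\in\{0,1\}^n\}$.
An \emph{example} for $\pi_x$ consists of $\ket{\psi_f}^{\otimes\ell}$, with $f\sim\mathcal D$, and a label drawn from $\pi_x(f)$.
\end{definition}

\begin{definition}[Protocols]
A \emph{fully-quantum protocol} is a polynomial-time quantum algorithm $A$ that receives $\poly(n)$ examples and outputs a \emph{hypothesis} $h$, which is a classical description of a polynomial-time quantum algorithm.
On a new input $\ket{\psi_f}^{\otimes\ell}$, the hypothesis outputs a label, whose distribution we denote by $\widetilde\pi_x(f)$.

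A \emph{measure-first protocol} $(M,A)$ has in addition a polynomial-time measurement $M$, independent of the concept, that maps $\ket{\psi_f}^{\otimes \ell}$ to a \emph{record} $w\in\{0,1\}^m$ with $m=\poly(n)$.
Every input, in training and in testing, is replaced by its record before $A$ or $h$ sees it.
\end{definition}

\begin{definition}[Learnability]
The class $\mathcal C$ is \emph{$(\epsilon,\delta,\psucc)$-learnable} in one of these models if there is a protocol in that model such that, for every $x$, with probability at least $\psucc$ the hypothesis satisfies
\begin{equation}
\label{eq:learn}
\Pr_{f\sim\mathcal D}\big[\,\|\widetilde\pi_x(f)-\pi_x(f)\|_{TV}\le1-\epsilon\,\big]\ge\delta .
\end{equation}
\end{definition}

In this convention larger parameters are better, and exact learning is $(1,1,1)$.

\subsection{Fully-quantum learnability}
\label{sec:fq}

\begin{proposition}
\label{prop:fq}
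For every input distribution $\mathcal D$, the class $\mathcal C$ is $(1,1,1)$-fully-quantum learnable.
\end{proposition}

The protocol reads $x$ from one label and outputs a Hadamard test for the shift by $x$.
This is a variant of the known protocol~\cite{bjk,abk,gmd}, and we check it in Appendix~\ref{app:fq}.

\subsection{Limitations of measure-first protocols on general phase states}
\label{sec:general}

\begin{theorem}
\label{thm:main}
If $\mathcal C$ is $(\epsilon,\delta,\psucc)$-measure-first learnable with $\psucc>0$, then
\[
\epsilon\delta\le\frac12+\frac{2\ell}{\sqrt N}.
\]
In particular, for $\ell=\poly(n)$ and large $n$, the class is not measure-first learnable with $\epsilon\delta>7/8$ and any $\psucc>0$.
\end{theorem}

The second sentence is~\cite[Theorem~2]{gmd}.
The constant $1/2$ is optimal, since reading $x$ from a label and guessing $(y,b)$ uniformly achieves $(1/2,1,1)$.
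The proof uses no bound on the running time, on the record length or on the number of examples.

We first bound the pair correlations of a low-degree polynomial.
We then apply this bound to the posterior distribution of the signs to find a hard shift.
Throughout, $\sum_{\{y,z\}}$ runs over unordered pairs of distinct points.

\begin{lemma}
\label{lem:pairs}
Let $v=\sum_{|S|\le d}a_S\prod_{y\in S}s_y$ be a polynomial in independent uniform signs, with vector coefficients $a_S$ and with $\E\|v\|^2=1$.
Then
\[
\sum_{\{y,z\}}\big(\E\big[s_ys_z\|v\|^2\big]\big)^2\le8d^2 .
\]
\end{lemma}

\begin{proof}
By Parseval's identity, the weights $\|a_S\|^2$ sum to $1$.
Let $I_y$ be the total weight of the sets that contain $y$, and $I_{yz}$ that of the sets that contain both $y$ and $z$.
Each set contains at most $d$ points and at most $d^2/2$ pairs, so
\begin{equation}
\label{eq:count}
\sum_{\{y,z\}}I_{yz}\le\frac{d^2}2,
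\qquad
\sum_{\{y,z\}}I_yI_z\le\frac12\Big(\sum_yI_y\Big)^2\le\frac{d^2}2 .
\end{equation}
Fix a pair and write $v=v_0+s_yv_1+s_zv_2+s_ys_zv_3$, where no $v_i$ involves $s_y$ or $s_z$.
By Parseval, the mean squared norms of $v_0,v_1,v_2,v_3$ are at most $1$, $I_y$, $I_z$, $I_{yz}$ respectively.
Averaging over $s_y$ and $s_z$ and then applying Cauchy--Schwarz gives
\[
\big|\E\big[s_ys_z\|v\|^2\big]\big|
=2\,\big|\operatorname{Re}\E\big[\langle v_0,v_3\rangle+\langle v_1,v_2\rangle\big]\big|
\le2\sqrt{I_{yz}}+2\sqrt{I_yI_z}.
\]
The square of the right-hand side is at most $8(I_{yz}+I_yI_z)$.
Sum over the pairs and use~\eqref{eq:count}.
\end{proof}

Fix a measurement $M$ of the $\ell$ copies.
For a randomized map $h$ from records to pairs $(y,b)$, let $\Succ_{\mathcal D}(x,h)$ be the probability that $h(w)\in R_f(x)$, where $f\sim\mathcal D$ and $w$ is the record of $\ket{\psi_f}^{\otimes\ell}$.

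\begin{lemma}
\label{lem:shift}
For every $M$ there is a shift $x$ such that $\Succ_{\mathcal U}(x,h)\le\frac12+2\ell/\sqrt N$ for all $h$.
\end{lemma}

\begin{proof}
Let $\{M_w\}$ be the POVM of $M$.
For each record $w$ of positive probability, put
\[
v_w=\Pr[w]^{-1/2}\,M_w^{1/2}\ket{\psi_f}^{\otimes\ell},
\qquad
c_w(y,z)=\E[s_ys_z\mid w].
\]
The state $\ket{\psi_f}$ is linear in the signs, so $v_w$ has degree at most $\ell$.
Also $\|v_w\|^2=\Pr[w\mid f]/\Pr[w]$.
Hence $\E\|v_w\|^2=1$, and Bayes' rule gives $c_w(y,z)=\E[s_ys_z\|v_w\|^2]$, both expectations being over uniform $f$.
By Lemma~\ref{lem:pairs},
\begin{equation}
\label{eq:budget}
\E_w\sum_{\{y,z\}}c_w(y,z)^2\le8\ell^2 .
\end{equation}
Group the pairs by the value of $y\oplus z$.
There are $N-1\ge N/2$ groups, so the group of some $x\ne0$ contributes at most $16\ell^2/N$ to~\eqref{eq:budget}.

Now let $(y,b)=h(w)$.
Given $w$, this output is independent of $f$, and the pair $\{y,y\oplus x\}$ always lies in the group of $x$.
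Therefore
\[
2\,\Succ_{\mathcal U}(x,h)-1
=\E\big[(-1)^b\,c_w(y,y\oplus x)\big]
\le\sqrt{\E\big[c_w(y,y\oplus x)^2\big]}
\le\frac{4\ell}{\sqrt N}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $x$ from Lemma~\ref{lem:shift}.
Since $\psucc>0$, the learner can output some hypothesis $h$ that satisfies~\eqref{eq:learn} for this $x$.
We keep only the part $(y,b)$ of its output.
The event $(y,b)\in R_f(x)$ has probability $1$ under $\pi_x(f)$, so it has probability at least $\epsilon$ under any distribution within distance $1-\epsilon$ of $\pi_x(f)$.
Thus~\eqref{eq:learn} gives
\begin{equation}
\label{eq:succ}
\Succ_{\mathcal D}(x,h)\ge\epsilon\delta .
\end{equation}
As $\mathcal D=\mathcal U$, Lemma~\ref{lem:shift} completes the proof.
\end{proof}

The reduction in~\cite{gmd} also shows that the record must be exponentially long even when $\ell$ is unrestricted.
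Theorem~\ref{thm:main} does not need this, but it too follows from Lemma~\ref{lem:pairs}, as we show in Appendix~\ref{app:length}.

\subsection{Restricting the inputs to efficiently preparable phase states}
\label{sec:efficient}

If $f$ has a polynomial-size circuit, then $\ket{\psi_f}$ can be prepared efficiently by phase kickback.
We treat two distributions over such functions.
Proposition~\ref{prop:fq} and the derivation of~\eqref{eq:succ} hold for every $\mathcal D$, so it only remains to compare $\Succ_{\mathcal D}$ with $\Succ_{\mathcal U}$.

\subsubsection{Limitations with pseudorandom phase states}

\begin{definition}[Quantum-secure pseudorandom function, as in~\cite{gmd,bs}]
An efficiently computable keyed family $f_k:\{0,1\}^n\to\{0,1\}$ is \emph{quantum-secure pseudorandom} if every non-uniform polynomial-time quantum algorithm with quantum oracle access has negligible advantage in distinguishing $f_k$, for a uniform key $k$, from a uniform function.
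\end{definition}

\begin{theorem}
\label{thm:prf}
Let $\mathcal D$ be the distribution of a quantum-secure pseudorandom function.
If $\mathcal C$ is $(\epsilon,\delta,\psucc)$-measure-first learnable under $\mathcal D$ with $\psucc>0$, then $\epsilon\delta\le\frac12+\mathrm{negl}(n)$.
\end{theorem}

This contains~\cite[Theorem~5]{gmd}, which rules out $\epsilon\delta\psucc>c$ for constants $c>7/8$.
As in that paper, the distinguisher tests one prediction.
Here we give it the hard shift and a hypothesis as advice, so it does not need to train.

\begin{proof}
For each $n$, take $x$ from Lemma~\ref{lem:shift} and a hypothesis $h$ of the learner that satisfies~\eqref{eq:succ}.
Together they form advice of polynomial length.
The distinguisher prepares $\ket{\psi_f}^{\otimes\ell}$ with $\ell$ queries, applies $M$ and then $h$, and uses two more queries to accept exactly when $(y,b)\in R_f(x)$.
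It accepts a pseudorandom function with probability at least $\epsilon\delta$, and a uniform function with probability at most $\frac12+2\ell/\sqrt N$.
Both the difference between the two acceptance probabilities and the term $2\ell/\sqrt N$ are negligible.
\end{proof}

\subsubsection{Limitations without cryptographic assumptions}

Since our bound counts copies, we can use the standard replacement of a random function by one with bounded independence~\cite{zhandry,bs}.
Identify $\{0,1\}^n$ with the field $\mathbb F_{2^n}$.
Let $\mathcal D_\ell$ be the distribution of the function $f$ that maps $y$ to the first bit of $P(y)$, where $P$ is a uniformly random polynomial over $\mathbb F_{2^n}$ of degree less than $2\ell+2$.
These functions have circuits of size $\poly(n,\ell)$.

\begin{theorem}
\label{thm:kwise}
Theorem~\ref{thm:main} also holds under the input distribution $\mathcal D_\ell$.
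\end{theorem}

\begin{proof}
For fixed $f$, the probability that $h(w)\in R_f(x)$ equals
\[
\sum_{w,y,b}\big\|M_w^{1/2}\ket{\psi_f}^{\otimes\ell}\big\|^2\;\Pr[h(w)=(y,b)]\;\frac{1+(-1)^bs_ys_{y\oplus x}}2 ,
\]
which is a polynomial of degree at most $2\ell+2$ in the signs.
By interpolation, any $2\ell+2$ or fewer distinct signs are independent and uniform under $\mathcal D_\ell$.
Hence $\Succ_{\mathcal D_\ell}(x,h)=\Succ_{\mathcal U}(x,h)$, and the claim follows from Lemma~\ref{lem:shift} and~\eqref{eq:succ}.
\end{proof}

The distribution $\mathcal D_\ell$ depends on the number of copies, which is part of the specification of the problem.
The pseudorandom distribution has the advantage of serving all polynomials $\ell$ at once.

\begin{corollary}[Informal]
Unconditionally, there is a supervised learning problem with efficiently preparable quantum data that a fully-quantum protocol solves exactly and that no measure-first protocol solves noticeably better than by guessing.
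\end{corollary}

\section{Conclusion}

The separation between measure-first and fully-quantum learning follows from a count of degrees.
Measuring $\ell$ copies of a random phase state creates at most $8\ell^2$ of total squared pair bias, and $2^n-1$ concepts must share it.
Any constant advantage over guessing therefore requires $\Omega(2^{n/2})$ copies of the test state, whereas a learner that chooses its measurement after training needs one.

\appendix

\section{Proof of Proposition~\ref{prop:fq}}
\label{app:fq}

\begin{proof}
The learner reads $x$ from one label and outputs the following circuit of size $O(n)$, which acts on one copy of $\ket{\psi_f}$.
Prepare an ancilla in the state $\ket+$.
Controlled on it, apply $\ket y\mapsto\ket{y\oplus x}$.
Apply a Hadamard gate to the ancilla, measure all qubits, and output $(x,y,b)$, where $b$ is the value of the ancilla.
The amplitude of $(y,b)$ is
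\[
\frac{s_y+(-1)^bs_{y\oplus x}}{2\sqrt N}.
\]
Its square is $1/N$ if $(y,b)\in R_f(x)$ and $0$ otherwise.
So the output has distribution exactly $\pi_x(f)$, for all $f$ and $x$.
\end{proof}

\section{The length of the record}
\label{app:length}

This appendix is not used above.
It recovers from Lemma~\ref{lem:pairs} the Hidden Matching bound of~\cite{bjk,brsw} for the matchings $\{y,y\oplus x\}$, by the usual moment method.

\begin{proposition}
Let $f$ be uniform, and let the record $w\in\{0,1\}^m$, with $m\ge1$, be any randomized function of $f$.
Then there is a shift $x$ such that $\Succ_{\mathcal U}(x,h)\le\frac12+6m/\sqrt N$ for all $h$.
Consequently, measure-first learning with $\psucc>0$ requires $\epsilon\delta\le\frac12+6m/\sqrt N$, whatever the value of $\ell$.
\end{proposition}

\begin{proof}
Write $\|g\|_2^2=\E[g^2]$, and let $q=\sum_{\{y,z\}}\alpha_{yz}s_ys_z$ have real coefficients with $\sum\alpha_{yz}^2=1$.
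By Lemma~\ref{lem:pairs} and Cauchy--Schwarz, $|\E[qg^2]|\le\sqrt{32}\,m\,\|g\|_2^2$ for all real polynomials $g$ of degree at most $2m$.
The norm of a symmetric bilinear form equals that of its quadratic form, so for $1\le k\le m$,
\[
\|q^k\|_2^2=\E[q\cdot q^{k-1}\cdot q^k]\le\sqrt{32}\,m\,\|q^{k-1}\|_2\,\|q^k\|_2 .
\]
By induction on $k$, we get $\E[q^{2m}]\le(32m^2)^m$.

Let $B_w=\sum_{\{y,z\}}c_w(y,z)^2$, with $c_w(y,z)=\E[s_ys_z\mid w]$ as before.
If $B_w>0$, choose $\alpha_{yz}=c_w(y,z)/\sqrt{B_w}$, so that $\E[q\mid w]=\sqrt{B_w}$.
Jensen's inequality gives
\[
\Pr[w]\,B_w^m\le\Pr[w]\,\E[q^{2m}\mid w]\le\E[q^{2m}]\le(32m^2)^m .
\]
Summing over the at most $2^m$ records and using Jensen's inequality again gives $\E_wB_w\le64m^2$.
This is~\eqref{eq:budget} with $\sqrt8\,m$ in place of $\ell$.
The rest of the proof of Lemma~\ref{lem:shift} and the proof of Theorem~\ref{thm:main} apply unchanged, and $2\sqrt8<6$.
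\end{proof}

\begin{thebibliography}{99}

\bibitem{hkp}
H.-Y. Huang, R. Kueng and J. Preskill.
Predicting many properties of a quantum system from very few measurements.
\emph{Nature Physics}, 16:1050--1057, 2020.

\bibitem{gmd}
C. Gyurik, R. Molteni and V. Dunjko.
Limitations of measure-first protocols in quantum machine learning.
arXiv:2311.12618, 2023.
Also in \emph{Proceedings of ICML}, PMLR 267:21530--21545, 2025.

\bibitem{danaci}
O. Danaci, Y. J. Patel, R. Molteni, E. van Nieuwenburg, V. Dunjko and J. A. Krzywda.
Evidence of quantum machine learning advantage with tens of noisy qubits.
arXiv:2605.21346, 2026.

\bibitem{bjk}
Z. Bar-Yossef, T. S. Jayram and I. Kerenidis.
Exponential separation of quantum and classical one-way communication complexity.
In \emph{Proceedings of STOC}, 2004.

\bibitem{abk}
S. Aaronson, H. Buhrman and W. Kretschmer.
A qubit, a coin, and an advice string walk into a relational problem.
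arXiv:2302.10332, 2023.

\bibitem{brsw}
H. Buhrman, O. Regev, G. Scarpa and R. de Wolf.
Near-optimal and explicit Bell inequality violations.
arXiv:1012.5043, 2010.
See also H. Buhrman, G. Scarpa and R. de Wolf, arXiv:1007.2359.

\bibitem{odonnell}
R. O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{beals}
R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf.
Quantum lower bounds by polynomials.
\emph{Journal of the ACM}, 48(4):778--797, 2001.

\bibitem{bc}
Q. Buzet and A. Chailloux.
IQP circuits for 2-Forrelation.
arXiv:2604.15248, 2026.

\bibitem{gstw}
U. Girish, M. Sinha, A. Tal and K. Wu.
The power of adaptivity in quantum query algorithms.
In \emph{Proceedings of STOC}, 2024.

\bibitem{gps}
D. Grier, H. Pashayan and L. Schaeffer.
Sample-optimal classical shadows for pure states.
arXiv:2211.11810, 2022.

\bibitem{baumann}
M. Baumann.
The limits of quantum information reuse: tight direct sums for Hidden Matching.
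arXiv:2612.17560, 2026.

\bibitem{bs}
Z. Brakerski and O. Shmueli.
(Pseudo) random quantum states with binary phase.
In \emph{Proceedings of TCC}, 2019.

\bibitem{zhandry}
M. Zhandry.
Secure identity-based encryption in the quantum random oracle model.
In \emph{Proceedings of CRYPTO}, 2012.

\end{thebibliography}

\end{document}
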